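\documentclass{article}

\usepackage[tmargin=1in,bmargin=1in,lmargin=1.25in,rmargin=1.25in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{mathptmx}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\e}{\varepsilon}
\newcommand{\pr}{\mathrm{pr}}

\newtheorem{definition}{Definition}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\renewcommand{\thelemma}{B\arabic{lemma}}
\theoremstyle{definition}
\newtheorem{algo}{Algorithm}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}

\title{\Large\bfseries Tail sets and lack of geometric ergodicity\\ in Hamiltonian/hybrid Monte Carlo}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
We revisit the result of Livingstone, Faulkner and Roberts that Hamiltonian Monte Carlo with a general kinetic energy is not geometrically ergodic if the target is heavy-tailed or if, subject to regularity conditions, the composite gradient grows superlinearly. A short self-contained proof is given, in which both failures have the same cause: a stationary chain that is outside a large ball is very likely to be outside it one step later. The superlinear case reduces to a one-step property of the leapfrog scheme, which follows from the triangle inequality. Neither the energy error nor the acceptance probability has to be estimated, and two of the five original conditions turn out to be unnecessary.
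\end{abstract}

\section{Introduction}

Hamiltonian Monte Carlo samples from a distribution by treating its negative log-density $U$ as a potential energy. At each iteration the current point is given a random momentum, the resulting motion is approximated by the leapfrog scheme, and a Metropolis test decides whether the end point is kept. The law of the momentum is determined by a kinetic energy $K$, which is usually quadratic but need not be. The method is due to \citet{duane}, and \citet{neal} gives an introduction.

Whether the chain converges geometrically fast depends on the tails of the target. For quadratic $K$, sufficient conditions are given by \citet{lbbg} and \citet{durmus}. The former also give negative results for heavy tails and for tails lighter than Gaussian, extending those of \citet{rtlangevin} for a single leapfrog step. More recently \citet{gruffaz}, again with quadratic $K$, report and correct an error in the earlier light-tailed argument, and obtain negative results for two versions of the No-U-Turn Sampler.

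Our subject is the negative result for general $K$, which is the main theorem of \citet[Proposition~1]{lfr}. It rules out geometric ergodicity for every heavy-tailed target, and for light-tailed targets under five conditions, the principal one being superlinear growth of the composite gradient $\nabla K\circ\nabla U$. The original proof, which is the only one we know at this level of generality, uses six lemmas and two external theorems. For heavy tails it verifies the hypotheses of a theorem of \citet{jarner}. For light tails it writes each momentum as a sum over all earlier gradients, controls these sums by geometric series, deduces that the energy error diverges, and applies the rejection probability criterion of \citet{rtgeometric}.

We prove the whole result in a little over a page, without appeal to any of these. There are two main savings. The first comes from comparing two consecutive momenta, which shows that a trajectory moving outwards in the tails cannot turn back, whatever its history. The second is that once proposals are known to point outwards it does not matter whether they are accepted, since either way the chain stays in the tails. Each saving removes one of the five conditions, and the heavy-tailed case is settled by the same final step.

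Several ingredients are borrowed. That leapfrog trajectories run outwards in the light-tailed case, and that increments are tight in the heavy-tailed case, are observations of \citet{lbbg,lfr}. The final step is a standard conductance argument \citep{lawler,rr,rtl2}, and \citet[\S5.2]{andrieu} apply such an argument to complements of balls for the random walk Metropolis on heavy-tailed targets. Our contribution is the one-step proof of outward motion, together with its use in place of an analysis of rejections. We have not seen this elsewhere, although we have not made a detailed comparison with the proof of \citet{gruffaz} for the quadratic case.

\subsection{Setup, notation and assumptions}

The setting is that of \citet{lfr}. Let $U,K:\R^d\to[0,\infty)$ be continuously differentiable, with $K$ even, and let $\pi(\cdot)$ and $\nu(\cdot)$ be probability distributions with Lebesgue densities proportional to $e^{-U}$ and $e^{-K}$. Put $H(x,p)=U(x)+K(p)$. For a fixed step-size $\e>0$, the leapfrog trajectory from $(x_0,p_0)$ is defined by
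\begin{equation}\label{eq:leapfrog}
p_{j+1/2}=p_j-\frac{\e}{2}\nabla U(x_j),\quad
x_{j+1}=x_j+\e\nabla K(p_{j+1/2}),\quad
p_{j+1}=p_{j+1/2}-\frac{\e}{2}\nabla U(x_{j+1}).
\end{equation}
The number of steps follows an arbitrary distribution $\Psi(\cdot)$ on the positive integers.

\begin{algo}[One transition of Hamiltonian Monte Carlo]\label{alg}
Given the current state $x_0$, draw $p_0\sim\nu(\cdot)$ and $L\sim\Psi(\cdot)$, independently of each other and of $x_0$. Set $x'=x_L$ with probability $1\wedge\exp\{H(x_0,p_0)-H(x_L,p_L)\}$, and otherwise set $x'=x_0$. The next state is $x'$.
\end{algo}

We write $P$ for the transition kernel, $\|\cdot\|$ and $\|\cdot\|_\infty$ for the Euclidean and maximum norms, and $p(i)$ for the $i$th coordinate of $p$. The chain is geometrically ergodic if there are constants $C<\infty$ and $\rho\in(0,1)$ and a measurable function $V\geq1$ such that
\begin{equation}\label{eq:ge}
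\|P^n(x,\cdot)-\pi(\cdot)\|_{TV}\leq CV(x)\rho^n
\end{equation}
for all $x$ and all $n\geq 1$. We only require $V$ to be finite $\pi$-almost everywhere.

\section{General observations}\label{sec:general}

The positions in \eqref{eq:leapfrog} depend only on the half-step momenta. Setting $q_0=p_0$ and $q_{j+1}=p_{j+1/2}$, we have
\begin{equation}\label{eq:rec}
q_{j+1}=q_j-h_j\nabla U(x_j),\qquad x_{j+1}=x_j+\e\nabla K(q_{j+1}),
\end{equation}
where $h_0=\e/2$ and $h_j=\e$ for $j\geq1$. For $j\geq1$, then, the jump into $x_j$ is $\e\nabla K(q_j)$ and the jump out of it is $\e\nabla K(q_{j+1})$. If $\nabla U(x_j)$ is large then $q_j$ and $q_{j+1}$ cannot both be small, so one of these jumps is long. When the composite gradient is superlinear we will see that it is longer than $2\|x_j\|$, the diameter of the centred ball with $x_j$ on its boundary. A trajectory that arrived from inside this ball must therefore leave it.

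The following quantity, which is one minus the conductance of a set, connects this picture with convergence.

\begin{definition}
The \emph{retention probability} of a Borel set $B$ with $\pi(B)>0$ is
\[
R(B)=\pr(x'\in B\mid x_0\in B),\qquad x_0\sim\pi(\cdot),\quad x'\sim P(x_0,\cdot).
\]
\end{definition}

For a reversible chain, \eqref{eq:ge} implies that
\begin{equation}\label{eq:retention}
R(B)\leq\rho+\pi(B)
\end{equation}
for every such $B$. This bound and the reversibility of Algorithm~\ref{alg} are both well known, and short proofs are included in Appendix~\ref{app:tech}. To rule out geometric ergodicity it is thus enough to find sets whose mass tends to zero and whose retention probability tends to one.

\section{Retention in the tails}

\subsection{Lack of geometric convergence}

Complements of balls provide such sets in both of the regimes of interest, which gives the main result. Proofs of all propositions are in Appendix~\ref{app:prop}.

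\begin{proposition}\label{prop:main}
The chain defined by Algorithm~\ref{alg} is not geometrically ergodic if either

(i) $\pi(\cdot)$ is heavy-tailed, meaning that $\|\nabla U(x)\|\to0$ as $\|x\|\to\infty$; or

(ii) the following three conditions hold:
\begin{enumerate}
\item[(a)] $\|\nabla K\circ\nabla U(x)\|/\|x\|\to\infty$ as $\|x\|\to\infty$;
\item[(b)] there is a $c>0$ such that $\|\nabla K\{\e\nabla U(x)/4\}\|\geq c\|\nabla K\circ\nabla U(x)\|$ for all $x$;
\item[(c)] either $\|\nabla K(p)\|\geq\|\nabla K(q)\|$ whenever $\|p\|\geq\|q\|$, or $K(p)=\sum_{i=1}^d k\{p(i)\}$ with $|k'(s)|\geq|k'(t)|$ whenever $|s|\geq|t|$.
\end{enumerate}
\end{proposition}

\begin{remark}
This contains Proposition~1 of \citet{lfr} in full. Part (i) is unchanged. In part (ii), (a) and (c) are their conditions 1 and 5, and (b) is the case $\delta=\e/4$ of their condition 4. They assume in addition that $\|\nabla U(x)\|\to\infty$, which already follows from (a) and the continuity of $\nabla K$, and they impose two further conditions. Their condition 2 asks that, for some strictly increasing unbounded $\phi\geq1$ and all large $M$ and $\|x\|$,
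\begin{equation}\label{eq:osc}
\|y\|\geq M\|x\|\implies\|\nabla U(y)\|\geq\phi(M)\|\nabla U(x)\|.
\end{equation}
Their condition 3 asks that the energy error tend to infinity whenever $\|x_L\|+\|p_L\|-\|x_0\|-\|p_0\|$ does. Neither is needed here.
\end{remark}

\subsection{Illustrative example}

For $K(p)=\|p\|^2/2$, conditions (b) and (c) hold automatically. The standard sampler therefore fails to be geometrically ergodic as soon as $\|\nabla U(x)\|/\|x\|\to\infty$. The removal of \eqref{eq:osc} matters even for simple targets, since that condition excludes different polynomial growth rates in different directions.

\begin{example}
On $\R^2$ take $U(x)=x(1)^4+x(2)^6$ and $K(p)=\|p\|^2/2$, so that Proposition~\ref{prop:main}(ii) applies. With $x=(0,t)$ and $y=(Mt,0)$ we have $\|\nabla U(y)\|/\|\nabla U(x)\|=2M^3/(3t^2)\to0$ as $t\to\infty$. Hence \eqref{eq:osc} fails for every $M$.
\end{example}

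Since the proof only compares a jump with a diameter, it also covers linear growth with a large enough slope.

\begin{proposition}\label{prop:linear}
If $K(p)=\|p\|^2/2$ and $\liminf_{\|x\|\to\infty}\|\nabla U(x)\|/\|x\|>4/\e^2$, then the chain defined by Algorithm~\ref{alg} is not geometrically ergodic.
\end{proposition}

When $U(x)=\omega^2\|x\|^2/2$ with $\omega>0$, the hypothesis becomes $\e\omega>2$, the familiar threshold for leapfrog instability \citep{neal}.

\subsection{Dynamic implementations}

The Metropolis test enters the argument only through reversibility, so other ways of choosing a point on the trajectory can be treated at no extra cost. For $j\geq1$, let $x_{-j}$ be the $j$th leapfrog position starting from $(x_0,-p_0)$.

\begin{proposition}\label{prop:dynamic}
Consider a $\pi$-reversible chain which, from $x_0$, draws $p_0\sim\nu(\cdot)$ and moves to $x_J$, where the random integer $J$ may depend on $(x_0,p_0)$. The chain is not geometrically ergodic in case (ii) of Proposition~\ref{prop:main}. The same is true in case (i) if $|J|$ is bounded by a constant.
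\end{proposition}

This covers reversible implementations of the No-U-Turn Sampler \citep{hoffman} with a fixed step-size and maximum tree depth. For quadratic $K$, results of this kind are due to \citet[Theorem~13]{gruffaz}.

\section{Discussion}

We have shown that the two failures of geometric ergodicity identified by \citet{lfr} can be read from a single quantity. With heavy tails, most of the mass outside a large ball is too far away to reach the ball in one transition. With a superlinear composite gradient, the first leapfrog step overshoots the ball and no later step returns to it.

The argument does not show that the acceptance probability vanishes in the tails, which was an intermediate step of the original proof but is not part of the result. Nor do we claim that (b) and (c) are the weakest possible conditions; they serve only to turn a large change in momentum into a long jump. Reversibility is used for \eqref{eq:retention}, so schemes with partial momentum refreshment would need a different final step.

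\appendix

\section{Proofs of propositions}\label{app:prop}

\begin{proof}[Proof of Proposition~\ref{prop:main}]
Let $\|\cdot\|_*$ be the maximum norm if we are in case (ii) with the second alternative of (c), and the Euclidean norm otherwise. Put $A_r=\{x:\|x\|_*>r\}$, so that $0<\pi(A_r)\to0$ as $r\to\infty$. By Lemmas~\ref{lem:rev} and~\ref{lem:retention}, it suffices to show that $R(A_r)\to1$.

\medskip
(i) Let $g(r)=\sup_{\|x\|\geq r}\|\nabla U(x)\|$, which is finite for $r\geq0$ and tends to zero. By \eqref{eq:rec}, $\|q_j\|\leq\|p_0\|+L\e g(0)$ for $j\leq L$, and so
\[
\|x'-x_0\|\leq D:=L\e\max\{\|\nabla K(q)\|:\|q\|\leq\|p_0\|+L\e g(0)\}.
\]
The random variable $D$ is finite and independent of $x_0$. For $b\geq0$, $t\geq r$ and a unit vector $\theta$ we have $U\{(t+b)\theta\}\leq U(t\theta)+bg(r)$, so in polar coordinates
\[
\frac{\pi(A_{r+b})}{\pi(A_r)}
=\frac{\int\!\int_r^\infty e^{-U\{(t+b)\theta\}}(t+b)^{d-1}\,dt\,d\theta}{\int\!\int_r^\infty e^{-U(t\theta)}\,t^{d-1}\,dt\,d\theta}
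\geq e^{-bg(r)}.
\]
If $\|x_0\|>r+D$ then both $x_0$ and $x'$ lie in $A_r$. Hence, by dominated convergence,
\[
R(A_r)\geq\frac{E\{\pi(A_{r+D})\}}{\pi(A_r)}\geq E\{e^{-Dg(r)}\}\to1.
\]

\medskip
(ii) Under either alternative of (c),
\begin{equation}\label{eq:mono}
\|p\|_*\geq\|q\|_*\implies\|\nabla K(p)\|_*\geq\|\nabla K(q)\|_*,
\end{equation}
because under the second $\|\nabla K(p)\|_\infty=|k'(\|p\|_\infty)|$. By (a), (b) and the equivalence of norms, for all large $r$,
\begin{equation}\label{eq:big}
\e\|\nabla K\{\e\nabla U(x)/4\}\|_*>2\|x\|_*\qquad(x\in A_r).
\end{equation}
For such an $r$, we claim that the property
\begin{equation}\label{eq:inv}
x_j\in A_r\quad\text{and}\quad\e\|\nabla K(q_j)\|_*\leq2\|x_j\|_*
\end{equation}
passes from $j$ to $j+1$. Since $q_j-q_{j+1}=h_j\nabla U(x_j)$ with $h_j\geq\e/2$, some $q\in\{q_j,q_{j+1}\}$ has $\|q\|_*\geq\|\e\nabla U(x_j)/4\|_*$. By \eqref{eq:mono} and \eqref{eq:big}, this $q$ satisfies $\e\|\nabla K(q)\|_*>2\|x_j\|_*$, so by \eqref{eq:inv} it must be $q_{j+1}$. Thus
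\begin{equation}\label{eq:step}
2\|x_j\|_*<\e\|\nabla K(q_{j+1})\|_*=\|x_{j+1}-x_j\|_*\leq\|x_j\|_*+\|x_{j+1}\|_*.
\end{equation}
Comparing the two ends gives $\|x_{j+1}\|_*>\|x_j\|_*>r$. The right-hand side is then at most $2\|x_{j+1}\|_*$, which proves the claim.

If $x_0\in A_r$ and $\e\|\nabla K(p_0)\|_*\leq2r$, then \eqref{eq:inv} holds for $j=0$ and hence for all $j$. In that event $x'\in A_r$, whatever the value of $L$ and whether or not the proposal is accepted. Therefore
\[
R(A_r)\geq\pr\{\e\|\nabla K(p_0)\|_*\leq2r\}\to1.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:linear}]
We follow part (ii) above, with the Euclidean norm. There is an $\eta>0$ such that $\e^2\|\nabla U(x)\|/2\geq(2+\eta)\|x\|$ on $A_r$ for all large $r$, so \eqref{eq:big} holds with $\e\nabla U(x)/2$ in place of $\e\nabla U(x)/4$. This suffices for the induction step when $j\geq1$, as then $h_j=\e$. If $x_0\in A_r$ and $\e\|p_0\|\leq\eta r$, then $\e\|q_1\|\geq(2+\eta)\|x_0\|-\eta r>2\|x_0\|$. This gives \eqref{eq:step} for $j=0$, and so \eqref{eq:inv} for $j=1$. Hence $R(A_r)\geq\pr(\e\|p_0\|\leq\eta r)\to1$.
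\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:dynamic}]
In case (ii), the event $\e\|\nabla K(p_0)\|_*\leq2r$ is unchanged when $p_0$ changes sign, so on this event $x_0\in A_r$ implies that $x_j\in A_r$ for every integer $j$. In case (i), define $D$ with $L$ replaced by the bound on $|J|$. It depends on $p_0$ only through $\|p_0\|$, so $\|x_J-x_0\|\leq D$. Both lower bounds on $R(A_r)$ therefore remain valid, and Lemma~\ref{lem:retention} applies.
\end{proof}

\section{Technical results}\label{app:tech}

Neither lemma is new. For the first see \citet{tierney} and \citet{neal}. The second combines the spectral gap of a reversible geometrically ergodic chain \citep{rr,rtl2} with the easy half of Cheeger's inequality \citep{lawler}, and we prove it directly by the familiar device of iterating the Cauchy--Schwarz inequality.

\begin{lemma}\label{lem:rev}
The kernel of Algorithm~\ref{alg} is $\pi$-reversible.
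\end{lemma}

\begin{proof}
It is enough to treat a fixed $L$. Let $F(x,p)=(x,-p)$ and $S(x_0,p_0)=F(x_L,p_L)$. Each update in \eqref{eq:leapfrog} is a shear, so $S$ preserves Lebesgue measure by Fubini's theorem. Since $\nabla K$ is odd, conjugation by $F$ inverts each shear, and since the sequence of shears is a palindrome, $S$ is an involution. Also $H\circ F=H$. For $x_0\sim\pi(\cdot)$, the probability of an accepted move from $B$ to $B'$ is thus a constant multiple of
\[
\int 1_{B\times\R^d}(z)\,1_{B'\times\R^d}(Sz)\,\min\{e^{-H(z)},e^{-H(Sz)}\}\,dz,
\]
and the substitution $z\mapsto Sz$ interchanges $B$ and $B'$. Rejected moves have $x'=x_0$, so their contribution is symmetric too.
\end{proof}

\begin{lemma}\label{lem:retention}
If $P$ is $\pi$-reversible and satisfies \eqref{eq:ge}, then $R(B)\leq\rho+\pi(B)$ whenever $\pi(B)>0$.
\end{lemma}

\begin{proof}
Suppose first that $V\leq m$ on $B$. With $f=1_B-\pi(B)$ and $\langle\cdot,\cdot\rangle$ the inner product of $L^2(\pi)$, put
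\[
a_n=\frac{\langle f,P^nf\rangle}{\pi(B)}=\frac{1}{\pi(B)}\int_B\{P^n(x,B)-\pi(B)\}\,\pi(dx)\leq Cm\rho^n.
\]
Reversibility gives $\langle P^nf,P^nf\rangle=\langle f,P^{2n}f\rangle$, and $\langle f,f\rangle\leq\pi(B)$, so $a_n^2\leq a_{2n}$ by the Cauchy--Schwarz inequality. Hence $a_1^n\leq a_n\leq Cm\rho^n$ for $n=2,4,8,\ldots$, which forces $R(B)-\pi(B)=a_1\leq\rho$. For a general $B$, apply this to $B\cap\{V\leq m\}$ and let $m\to\infty$. These sets increase to $B$ up to a $\pi$-null set, and $x_0$ and $x'$ both have law $\pi(\cdot)$, so their masses and retention probabilities converge to those of $B$.
\end{proof}

\end{document}
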